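# Classifier-Independent Attacks Have Quasi-Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport identifies the least error a classifier can achieve under adversarial perturbations, together with an attack that forces this error on all classifiers at once. We ask how much data is needed to learn such an attack in dimension $d$, and obtain two results. (1) Suppose each class is an arbitrary Lipschitz image of a Gaussian of polynomial dimension. Then quasi-polynomially many samples determine a near-optimal attack, a near-optimal robust classifier and the adversarial Bayes error, for every norm, up to a small slack in the budget. The reason is that such laws become learnable in total variation once a little noise is added. (2) Polynomially many samples do not suffice for the attacker. For strongly log-concave classes and Euclidean slack $\eta\sqrt d$, the sample complexity of the attack is $d^{\Theta(\log d/\eta^2)}$, whereas the defender needs only $d^{O(1/\eta^2)}$ samples.

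## 1 Introduction

### 1.1 Context

Some classification problems admit no robust classifier. If small perturbations can move the two classes onto a common distribution, the label is lost, whatever model is deployed. Bhagoji et al. (2019), Pydi and Jog (2019) and Dohmatob (2020) developed this observation into a duality between robust classifiers and transport plans. An optimal plan gives a *classifier-independent attack*, which succeeds even against a classifier that knows the attack and the data distribution.

Dohmatob (2020) proposes to compute this attack by bipartite matching on samples, and recommends training on attacked data. In a remark titled "No Free lunch for the attacker", he expects this algorithm, and any other, to suffer from the curse of dimensionality.

For matching, the curse is real. Take $e^{cd}$ samples from each of two identical standard Gaussian classes. With high probability all cross-class distances exceed $\sqrt d$, so the empirical problem looks perfectly robust, although every classifier has error $1/2$.

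We show that for a standard nonparametric model of high-dimensional data, the true cost of learning the attack is quasi-polynomial.

### 1.2 Overview of related works

**Classifier-independent bounds.** Fawzi et al. (2018) derive limits on robustness for smooth images of a Gaussian, the kind of data model used here. The transport distance behind the optimal attack is the perturbed variation of Harel and Mannor (2015), whose sample bounds are exponential in $d$.

**Learning robust classifiers.** Bubeck et al. (2018) obtain polynomial sample bounds when the generator is a network with polynomially many parameters. Hanneke and Shaeiri (2026) treat VC classes, and Zhang et al. (2026) give nonparametric rates under smoothness assumptions. These results concern the defender.

**Learning distributions.** An attack fools all classifiers only if the attacked classes overlap in total variation, so we need density estimation. General bounds for Gaussian-smoothed laws are exponential in $d$ (Goldfeld et al., 2020; Saha and Guntuboyina, 2020). The closest result is that of Gatmiry et al. (2024), who use polynomial approximation of scores to learn Gaussian mixtures in quasi-polynomial time. Their mixing measure must be covered by few balls of bounded radius. Ours can need exponentially many.

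Polynomial approximation also underlies Lipschitz regression under log-concave measures (Bizeul and Klartag, 2025; see also arXiv:2612.44755). The preprint arXiv:2612.27425 reaches constant Wasserstein error for a class of mixtures with $\exp(\tilde O(d^{1/3}))$ samples.

**Borrowed techniques.** Lemma 1 iterates a Poincaré inequality, as Fathi (2021) does for higher-order Stein kernels. Inequality (6) follows the transport method of Cordero-Erausquin (2002) and Kolesnikov (2013). Our lower bound hides a correlation of logarithmic degree, an idea also found in pseudorandom codes (Christ and Gunn, 2024).

### 1.3 Summary of our main contributions

- In Section 3.1, we show that every Lipschitz image of a Gaussian, smoothed by noise of variance $\sigma^2$, can be learned in total variation from $\exp(\mathrm{polylog}(d)/\sigma^2)$ samples. The latent dimension may be polynomial in $d$.
- In Section 3.2, we deduce the same bound for learning the optimal attack, the optimal classifier and the adversarial Bayes error. This holds for every norm, including $\ell_\infty$.
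- In Section 4, we prove a quasi-polynomial lower bound for the attacker. It is tight, up to a constant in the exponent, for strongly log-concave classes. It also separates attack from defence.

## 2 Preliminaries

### 2.1 Classification framework

A problem is a pair $P=(P^1,P^2)$ of probability measures on $\mathbb R^d$, the laws of two equally likely classes. A classifier is a Borel map $h:\mathbb R^d\to\{1,2\}$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_2$ for the $L^2$ norm of a random one. The vector $W\sim N(0,I_d)$ is independent of everything else, and $\mu_t=\mu*N(0,tI_d)$. The quadratic Wasserstein distance is $\mathcal W_2$. The letters $c,C$ denote positive absolute constants.

**Condition 1 (Lipschitz generator).** A law belongs to $\mathcal G_m$ if it is the law of $g(Z)$, where $Z\sim N(0,I_m)$, the map $g:\mathbb R^m\to\mathbb R^d$ is $1$-Lipschitz, and $|\mathbb Eg(Z)|\le\sqrt d$.

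**Condition 2 (Strong log-concavity).** A law belongs to $\mathcal C$ if it has a density $e^{-V}$ with $V-|x|^2/2$ convex, and its mean has norm at most $\sqrt d$.

Other Lipschitz constants reduce to these by scaling. Caffarelli's (2000) contraction theorem gives $\mathcal C\subseteq\mathcal G_d$.

A random vector $X$ has *Poincaré constant at most* $\tau$ if $\operatorname{Var}\varphi(X)\le\tau\,\mathbb E|\nabla\varphi(X)|^2$ for all smooth, square-integrable $\varphi$. An $L$-Lipschitz image of a standard Gaussian has constant at most $L^2$. In particular, laws in $\mathcal G_m$ have second moment at most $2d$.

For a function $v$ of a standard Gaussian vector in $\mathbb R^m$, let $v_{\le k}$ be its projection on polynomials of degree at most $k$, and let $v_{>k}=v-v_{\le k}$. The scalar polynomials of degree at most $k$ form a space of dimension at most $(m+1)^k$. The Hermite expansion gives
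$$\|v_{>k}\|_2^2\le \|\nabla v\|_2^2/k.\tag{1}$$

### 2.2 Models of adversarial attack

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. The adversarial error of $h$ is
$$\operatorname{err}_\varepsilon(h;P)=\frac12\sum_{i=1}^2P^i\{x:\ h(x')\ne i\text{ for some }x'\text{ with }\|x'-x\|\le\varepsilon\},$$
where measures are completed. Its infimum over $h$ is the *adversarial Bayes error* $\operatorname{err}^*_\varepsilon(P)$.

An *attack of budget* $\varepsilon$ is a pair $\Lambda=(\Lambda_1,\Lambda_2)$ of Markov kernels that move each point by at most $\varepsilon$. Its *value* is the least error of any classifier on the attacked data:
$$\operatorname{val}(\Lambda;P)=\tfrac12\big(1-\operatorname{TV}(\Lambda_1P^1,\Lambda_2P^2)\big).$$

We use the duality theorem of Bhagoji et al. (2019) and Pydi and Jog (2019):
$$\operatorname{err}^*_\varepsilon(P)=\tfrac12\max\,\mathbb P(\|X^1-X^2\|\le2\varepsilon),\tag{2}$$
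where the maximum is over couplings of $P^1$ and $P^2$. Moving each close pair of an optimal coupling to its midpoint gives an attack of budget $\varepsilon$ and value $\operatorname{err}^*_\varepsilon(P)$ (Dohmatob, 2020). We call it an *optimal attack*.

## 3 Learning the optimal attack

### 3.1 Smoothed generators are learnable in total variation

Fix $\sigma,\delta\in(0,\frac12]$ and put $\ell=\lceil\log_2\frac{m+d}{\sigma\delta}\rceil$, with $m=d$ for the class $\mathcal C$. Define
$$N(\mathcal G_m)=\exp(C\ell^4/\sigma^2),\qquad N(\mathcal C)=\exp(C\ell^2/\sigma^2).$$

**Theorem 1 (Noise removes the curse of dimensionality).** *Let $\mathcal P$ be $\mathcal G_m$ or $\mathcal C$. The family $\{\mu_{\sigma^2}:\mu\in\mathcal P\}$ has a $\delta$-net in total variation whose log-cardinality is at most $N(\mathcal P)$. Moreover, there is an estimator $Q$, based on $N(\mathcal P)$ samples from $\mu_{\sigma^2}$, such that $\operatorname{TV}(Q,\mu_{\sigma^2})\le\delta$ with probability at least $1-\delta$, for every $\mu\in\mathcal P$.*

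Approximating the generator itself would not give this bound. Truncation at degree $k$ leaves an $L^2$ error of order $\sqrt{d/k}$, and making this smaller than $\sigma$ requires $k>d$.

For $\mathcal G_m$, we instead condition on most of the latent vector, so that the remaining signal is weak compared with the noise. The next lemma shows that polynomials of logarithmic degree are then almost Bayes-optimal, in every dimension.

**Lemma 1 (Polynomial denoising of weak signals).** *Let $X$ have Poincaré constant at most $\beta^2/(k+1)$, where $\beta\le\frac12$, and let $Y=X+W$. For every square-integrable $\varphi(X)$ there is a polynomial $q$ of degree at most $k$ with*
$$\|\mathbb E[\varphi(X)\mid Y]-q(Y)\|_2\le(2\beta)^{k+1}\|\varphi(X)\|_2.$$

*Proof.* For square-integrable $f(Y)$, the function $F(x)=\mathbb Ef(x+W)$ is smooth. Expand $f(X+W)=\sum_jf_j$ in Hermite polynomials of $W$, with coefficients depending on $X$. The degree-$j$ term $f_j$ has coefficient tensor $\nabla^jF(X)/j!$, and
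$$\|f_j\|_2^2=\mathbb E|\nabla^jF(X)|^2/j!.$$
Write $f_j=\bar f_j+\tilde f_j$, where $\bar f_j$ is the average of $f_j$ over $X$. The Poincaré inequality, applied to each entry of $\nabla^jF$, gives
$$\|\tilde f_j\|_2\le\beta\|f_{j+1}\|_2\qquad(0\le j\le k).\tag{3}$$

Now suppose $f(Y)$ is orthogonal to all polynomials in $Y$ of degree at most $k$. Put $n_j=\|f_j\|_2$. We show by induction that $n_j\le2\beta n_{j+1}$ for $0\le j\le k$.

Choose a polynomial $p$ of degree at most $j$ with
$$\nabla^jp=\mathbb E\nabla^jF(X),\qquad \mathbb E\nabla^ip(Y)=0\quad(i<j).$$
Such a $p$ is found by fixing its homogeneous parts from the top down. Its expansion satisfies $p_j=\bar f_j$, $p_i=0$ for $i>j$, and $p_i=\tilde p_i$ for $i<j$. Applying (3) to $p$ gives $\|p_i\|_2\le\beta^{j-i}\|\bar f_j\|_2$. Orthogonality reads
$$0=\mathbb E[f(Y)p(Y)]=\|\bar f_j\|_2^2+\sum_{i<j}\mathbb E[\tilde f_i\,p_i].$$
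The induction hypothesis gives $n_{i+1}\le n_j$ for $i<j$. Therefore
$$\|\bar f_j\|_2\le\sum_{i<j}\beta^{j-i+1}n_{i+1}\le\frac{\beta^2}{1-\beta}\,n_j\le\frac{n_j}2.$$
Together with (3), this yields $n_j\le n_j/2+\beta n_{j+1}$ and completes the induction. Hence
$$\|\mathbb E[f(Y)\mid X]\|_2=n_0\le(2\beta)^{k+1}\|f(Y)\|_2.$$

Finally, let $q(Y)$ be the projection of $\mathbb E[\varphi(X)\mid Y]$ on polynomials of degree at most $k$, and let $f(Y)$ be the residual. Then $\|f(Y)\|_2^2=\mathbb E[f(Y)\varphi(X)]\le n_0\|\varphi(X)\|_2$, which proves the lemma. ∎

The risk of a polynomial estimator depends only on moments. This leads to the following statement.

**Lemma 2 (Few moments determine the smoothed law).** *Let $k\ge1$ and $B\ge2$. Let $X,X'$ have second moments at most $B^2$ and Poincaré constants at most $\sigma^2/(16(k+1))$. If $|\mathbb EX^\alpha-\mathbb E(X')^\alpha|\le\zeta$ for all monomials of degree $|\alpha|\le2k$, then*
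$$\operatorname{TV}(X+\sigma W,X'+\sigma W)^2\le4^{-k}d+(dkB/\sigma)^{Ck}\zeta.$$

The conditional moments of a generator are heat-smoothed functions of the conditioning variable. They therefore have short descriptions, even when the generator does not. For $\mathcal C$ we use a sharper argument, which halves the relative entropy each time a small portion of the noise is added. Lemma 2 and Theorem 1 are proved in Appendix B.1.

### 3.2 Computing the attack from samples

Choose $\Delta$ with $\mathbb P(\|\sigma W\|>\Delta)\le\delta$.

> **Algorithm 1 (Learned attack and classifier).**
>
> **Input:** $N(\mathcal P)$ samples from each class, and a budget $\varepsilon$.
>
> **Estimate.** Add independent $N(0,\sigma^2I_d)$ noise to the samples. Use Theorem 1 to obtain $Q=(Q^1,Q^2)$.
>
> **Attack $\hat\Lambda$.** Draw $W$, and add $\sigma W$ to the input if $\|\sigma W\|\le\Delta$. Then apply an optimal attack of budget $\varepsilon$ for $Q$.
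>
> **Classifier $\hat h$.** Take a classifier within $\delta$ of optimal for $Q$ at budget $\varepsilon+\Delta$.

**Theorem 2 (A quasi-polynomial lunch).** *Let $P^1,P^2\in\mathcal P$. With probability at least $1-2\delta$, the following hold simultaneously for all norms and all $\varepsilon\ge0$.*

1. *The attack $\hat\Lambda$ has budget $\varepsilon+\Delta$, and $\operatorname{val}(\hat\Lambda;P)\ge\operatorname{err}^*_\varepsilon(P)-3\delta$.*
2. *$\operatorname{err}^*_\varepsilon(P)-\delta\le\operatorname{err}^*_\varepsilon(Q)\le\operatorname{err}^*_{\varepsilon+\Delta}(P)+2\delta$.*
3. *$\operatorname{err}_\varepsilon(\hat h;P)\le\operatorname{err}^*_{\varepsilon+2\Delta}(P)+5\delta$.*

*Proof.* Let $\tilde P=(P^1_{\sigma^2},P^2_{\sigma^2})$. Work on the event that $\operatorname{TV}(Q^i,\tilde P^i)\le\delta$ for both classes. Every adversarial error then differs by at most $\delta$ between $Q$ and $\tilde P$.

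Adding the same noise to both coordinates of a coupling in (2) shows that $\operatorname{err}^*_\varepsilon(\tilde P)\ge\operatorname{err}^*_\varepsilon(P)$. The triangle inequality gives, for every $h$,
$$\operatorname{err}_\varepsilon(h;\tilde P)\le\operatorname{err}_{\varepsilon+\Delta}(h;P)+\delta,\qquad \operatorname{err}_\varepsilon(h;P)\le\operatorname{err}_{\varepsilon+\Delta}(h;\tilde P)+\delta.$$
Claim 2 follows. Also $\operatorname{err}_\varepsilon(\hat h;P)\le\operatorname{err}^*_{\varepsilon+\Delta}(Q)+3\delta$, which with claim 2 gives claim 3.

After the first step of the attack, class $i$ is within $2\delta$ of $Q^i$ in total variation. Markov kernels contract total variation, so $\operatorname{val}(\hat\Lambda;P)\ge\operatorname{err}^*_\varepsilon(Q)-2\delta$. Claim 1 now follows from claim 2. ∎

### 3.3 Case study: $\ell_2$ and $\ell_\infty$ attacks

Let $m\le\mathrm{poly}(d)$, let $\delta$ be constant, and let $1/d\le\eta\le1/2$.

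- For $\ell_2$, the slack $\Delta=\eta\sqrt d$ corresponds to $\sigma\asymp\eta$. It costs $\exp(O(\eta^{-2}\log^4d))$ samples.
- For $\ell_\infty$, the slack $\Delta=\eta$ corresponds to $\sigma\asymp\eta/\sqrt{\log d}$. It costs $\exp(O(\eta^{-2}\log^5d))$ samples.

In both cases $\eta$ is the slack per coordinate, on a scale where coordinates may have unit variance.

**Remark (Noisy data need no slack).** Suppose the classes already have the form $g(Z)+\sigma W$, as in a variational autoencoder. Then Theorem 1 estimates them directly. The adversarial error of every classifier and the value of every attack are learned to within $\delta$, at the exact budget and for an arbitrary attack model.

## 4 Lower bounds for learned attacks

In this section the norm is Euclidean. A *learner* is any measurable, possibly randomized, rule that maps $n$ samples from each class to an attack.

### 4.1 The attacker needs super-polynomially many samples

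**Theorem 3 (No polynomial lunch).** *Let $k\in[5,d^{1/10}]$ be odd, $a\in[1,d^{1/10}]$, $\eta\le\frac12$ and $n\le d^{k/10}$. For every learner whose output $\hat\Lambda$ has budget $\eta\sqrt d$, there are $P^1,P^2\in\mathcal C$ such that*
$$\operatorname{err}^*_\varepsilon(P)\ge\frac12\Big(1-\frac{a^2}{\varepsilon^2}\Big)\ \text{ for all }\varepsilon>0,\qquad \mathbb E\operatorname{val}(\hat\Lambda;P)\le\Phi\Big(-\frac a2e^{-2\eta^2k}\Big)+o(1).$$
*Here $d$ is sufficiently large, $\Phi$ is the standard normal distribution function, and $o(1)$ tends to zero as $d\to\infty$, uniformly in all other parameters.*

The proof is in Appendix B.2.

If $n$ is polynomial in $d$, we may take $k$ and $a$ to be large constants. The optimal attack then forces error $0.49$ with a constant budget, while the learned attack cannot force expected error $0.01$ with budget $\sqrt d/2$.

This loss of order $\sqrt d$ is what one gets with no data at all. Indeed, Gaussian noise of standard deviation $\varepsilon/\delta$ per coordinate brings any two points at distance $2\varepsilon$ within total variation $\delta$. In the worst case, polynomially many samples therefore improve on blind noise by only a constant factor in the budget.

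### 4.2 Attack is harder than defence

Let $n_{\rm att}(\mathcal P,\eta)$ be the least $n$ with the following property. For every $\varepsilon$, some learner outputs an attack of budget $\varepsilon+\eta\sqrt d$ whose value is at least $\operatorname{err}^*_\varepsilon(P)-0.1$, with probability at least $0.9$, for all $P^1,P^2\in\mathcal P$. Define $n_{\rm def}(\mathcal P,\eta)$ in the same way, for learning a classifier with $\operatorname{err}_\varepsilon(h;P)\le\operatorname{err}^*_{\varepsilon+\eta\sqrt d}(P)+0.1$.

**Theorem 4 (Sample complexity of the optimal attack).** *For large $d$ and $d^{-1/25}\le\eta\le\frac14$,*
$$\frac{c\log^2d}{\eta^2}\le\log n_{\rm att}(\mathcal C,\eta)\le\frac{C\log^2d}{\eta^2},\qquad \frac{c\log^2d}{\eta^2}\le\log n_{\rm att}(\mathcal G_d,\eta)\le\frac{C\log^4d}{\eta^2}.$$
*In contrast, $\log n_{\rm def}(\mathcal G_d,\eta)\le C\eta^{-2}\log d$.*

The last bound is included for comparison. It combines Hermite truncation with the covering argument of Bubeck et al. (2018).

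*Proof.* For the upper bounds on $n_{\rm att}$, apply Theorem 2 with $\delta=1/30$, $\sigma=\eta/2$ and $\Delta=\eta\sqrt d$.

For the lower bounds, take $\varepsilon=d^{1/9}$, so that the attack has budget at most $2\eta\sqrt d$. Apply Theorem 3 with $2\eta$ in place of $\eta$, with $a=d^{1/10}$, and with $k$ the largest odd integer below $\log d/(160\eta^2)$. Then $ae^{-8\eta^2k}\ge d^{1/20}$. For $n\le d^{k/10}$, the learned attack has expected value $o(1)$, while $\operatorname{err}^*_\varepsilon(P)=\frac12-o(1)$. The bound passes to $\mathcal G_d$ because $\mathcal C\subseteq\mathcal G_d$.

For the defender, every generator satisfies $\|g\|_2^2\le2d$, and (1) gives $\|g_{>k}\|_2^2\le d/k$. Taking $k=\lceil C/\eta^2\rceil$ and covering the low-degree parts gives an $L^2$ net of radius $\eta\sqrt d/4$. Its log-cardinality is at most $d^{C/\eta^2}$, and we may take its elements to be generators. If $g'$ is the net point for $g$, then $|g-g'|$ is $2$-Lipschitz. By Gaussian concentration, it exceeds $\eta\sqrt d/2$ with probability at most $e^{-c\eta^2d}=o(1)$.

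For each pair of net points, select a classifier within $0.01$ of optimal at budget $\varepsilon+\eta\sqrt d/2$. One of these has $\operatorname{err}_\varepsilon(h;P)\le\operatorname{err}^*_{\varepsilon+\eta\sqrt d}(P)+0.01+o(1)$. Minimize the empirical adversarial error over this finite list. Hoeffding's inequality and a union bound finish the proof. ∎

## 5 Concluding remarks

For Lipschitz generative models, the transport bound on robustness and its optimal attack can be learned with far fewer than exponentially many samples. Although attacker and defender share the same optimal value, their strategies require different amounts of data.

This matters for adversarial data augmentation. An augmentation learned from polynomially many samples can leave the classes almost perfectly separable, even when no classifier has nontrivial robustness.

Our upper bounds concern samples, and we make no claim about running time. It remains open whether $\log^4d$ can be lowered to $\log^2d$ for all Lipschitz generators.

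## A Recap of main results

The table gives the logarithm of the sample complexity for Euclidean slack $\eta\sqrt d$.

| Classes | Classifier | Classifier-independent attack |
|---|---|---|
| Strongly log-concave | $O(\eta^{-2}\log d)$ | $\Theta(\eta^{-2}\log^2d)$ |
| Lipschitz generators | $O(\eta^{-2}\log d)$ | $\Omega(\eta^{-2}\log^2d)$ and $O(\eta^{-2}\log^4d)$ |

## B Proofs of lemmas and theorems

### B.1 Proofs for results in Section 3

#### Proof of Lemma 2

Put $\tau=\sigma^2/(16(k+1))$ and fix $0<r\le\sigma^{-2}$. Let $\operatorname{mmse}_r(X)$ be the least mean squared error in estimating $X$ from $\sqrt rX+W$. Let $e_r(X)$ be the least error among polynomial estimators of degree at most $k$.

Apply Lemma 1 to $\sqrt rX$, with $\beta=\frac14$ and with $\varphi$ ranging over the centred coordinates of $X$. Their variances sum to at most $\tau d$, so
$$e_r(X)\le\operatorname{mmse}_r(X)+4^{-k}\tau d.\tag{4}$$
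The same holds for $X'$. By symmetry, assume for this $r$ that $e_r(X)\le e_r(X')$. Let $q$ be the optimal polynomial estimator for $X$.

**Step 1: $q$ is also good for $X'$.** Since $q$ is an orthogonal projection, $\mathbb E|q(\sqrt rX+W)|^2\le B^2$. By Markov's inequality there is a point $x_0$ with
$$|x_0|\le2B,\qquad\mathbb E|q(\sqrt rx_0+W)|^2\le4B^2.$$
Thus the coefficients of $q(\sqrt rx_0+\cdot)$ in the orthonormal Hermite basis are at most $2B$ in absolute value, and there are at most $d(d+1)^k$ of them.

Measure a polynomial by the sum of the absolute values of its monomial coefficients. Each basis polynomial has sum at most $k^k$. Undoing the shift multiplies the sum by at most $(1+2B/\sigma)^k$. Gaussian moments of degree at most $2k$ are at most $(2k)^k$. It follows that
$$\psi(x)=\mathbb E|x-q(\sqrt rx+W)|^2$$
is a polynomial of degree at most $2k$ with sum at most $K=(dkB/\sigma)^{Ck}$. Hence $|\mathbb E\psi(X)-\mathbb E\psi(X')|\le K\zeta$.

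**Step 2: from denoising to total variation.** Let $\bar X$ equal $X$ or $X'$ according to a fair bit $S$. Using $q$ as an estimator, and then (4),
$$\operatorname{mmse}_r(\bar X)\le e_r(X)+K\zeta\le\tfrac12\big(\operatorname{mmse}_r(X)+\operatorname{mmse}_r(X')\big)+4^{-k}\tau d+K\zeta.$$
The identity of Guo et al. (2005) states that
$$I(X;X+\sigma W)=\frac12\int_0^{\sigma^{-2}}\operatorname{mmse}_r(X)\,dr$$
for every $X$ with finite second moment. Let $Y=\bar X+\sigma W$. The chain rule gives
$$I(S;Y)=I(\bar X;Y)-I(\bar X;Y\mid S)\le\frac{4^{-k}\tau d+K\zeta}{2\sigma^2}.$$
By Pinsker's inequality, $\operatorname{TV}(X+\sigma W,X'+\sigma W)^2\le2I(S;Y)$. ∎

#### Proof of Theorem 1

It suffices to construct the nets. Given a $\delta/4$-net of size $M$, the minimum distance estimator of Yatracos (1985) has total variation error at most $\delta$, with probability at least $1-\delta$, from $C\delta^{-2}\log(M/\delta)$ samples. This changes only the constant in $N(\mathcal P)$.

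**Part I: Lipschitz generators.** Take $k=\ell$ and $\tau=\sigma^2/(16(k+1))$. Write
$$Z=\sqrt{1-\tau}\,U+\sqrt\tau\,Z',$$
where $U,Z'$ are independent standard Gaussians. Given $U$, the vector $g(Z)$ has Poincaré constant at most $\tau$. For $|\alpha|\le2k$, define
$$M^g_\alpha(U)=\mathbb E[g(Z)^\alpha\mid U].$$

*Step 1: covering the conditional moments.* Gaussian concentration of $|g(Z)|$ gives
$$\|g(Z)^\alpha\|_2\le(Cdk)^k\le e^{C\ell^2}.$$
Conditioning on $U$ multiplies the Hermite component of degree $j$ by $(1-\tau)^{j/2}$. Hence
$$\|(M^g_\alpha)_{>D}\|_2\le e^{C\ell^2-\tau D/2}.$$
Let $\rho=e^{-C_1\ell^2}$, with $C_1$ a large absolute constant. Choose $D=O(\ell^3/\sigma^2)$ so that this tail is at most $\rho/3$.

Together, the truncations $(M^g_\alpha)_{\le D}$ lie in a Euclidean ball of radius $e^{C\ell^2}$, in dimension at most
$$(d+1)^{2k}(m+1)^D\le\exp(C\ell^4/\sigma^2).$$
Partition this ball into sets of diameter at most $\rho/3$. By the volumetric bound, this divides the generators into cells whose number has logarithm at most $\exp(C\ell^4/\sigma^2)$. Any two generators $g,g'$ in one cell satisfy
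$$\|M^g_\alpha-M^{g'}_\alpha\|_2\le\rho\qquad(|\alpha|\le2k).\tag{5}$$

*Step 2: each cell has small diameter.* Put $\zeta(U)=\max_\alpha|M^g_\alpha(U)-M^{g'}_\alpha(U)|$. By (5), $\mathbb E\zeta(U)\le(d+1)^{2k}\rho$.

Take $B^2=16d/\delta$. With probability at least $1-\delta/4$ over $U$, both conditional second moments are at most $B^2$. Apply Lemma 2 conditionally on such $U$. Convexity of total variation and Jensen's inequality give
$$\operatorname{TV}\big(g(Z)+\sigma W,\ g'(Z)+\sigma W\big)\le\frac\delta4+\sqrt{4^{-\ell}d+e^{C\ell^2}\rho},$$
where $C$ does not depend on $C_1$. By the choice of $\ell$, we have $4^{-\ell}d\le\delta^2/16$. The right side is therefore below $\delta$ for large $C_1$. One representative from each cell gives the net.

**Part II: strongly log-concave laws.** For $\mu\in\mathcal C$ and $0<t\le1$, the law $\mu_t$ has a smooth density $e^{-V}$ with
$$(1+t)^{-1}I\preceq\nabla^2V\preceq t^{-1}I.$$
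By Caffarelli's regularity and contraction theorems, the Brenier map $T_{\mu,t}$ from $N(0,I_d)$ to $\mu_t$ is a diffeomorphism. Its Jacobian is symmetric and lies between $\sqrt t\,I$ and $\sqrt2\,I$.

Fix $\mu,\nu\in\mathcal C$. Put $T=T_{\mu,t}$, $T'=T_{\nu,t}$ and $v=T-T'$. Expectations below are over $Z\sim N(0,I_d)$.

*Step 1: relative entropy controls the generators.* We claim that
$$\|v\|_2^2+\|\nabla v\|_2^2\le4\operatorname{KL}(\mu_t\|\nu_t).\tag{6}$$
Let $e^{-V}$ be the density of $\nu_t$, and put $A=\nabla T$ and $B=\nabla T'$. The change of variables formula gives
$$\operatorname{KL}(\mu_t\|\nu_t)=\mathbb E[V(T)-V(T')-\log\det A+\log\det B].$$
By strong convexity, $V(T)-V(T')\ge\langle\nabla V(T'),v\rangle+|v|^2/4$. Integration by parts under $\nu_t$, applied to the Lipschitz field $v\circ(T')^{-1}$, gives
$$\mathbb E\langle\nabla V(T'),v\rangle=\mathbb E\operatorname{tr}\big(B^{-1}(A-B)\big).$$
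The function $-\log\det$ is $\frac12$-strongly convex on positive definite matrices bounded by $\sqrt2\,I$. Thus
$$\operatorname{tr}\big(B^{-1}(A-B)\big)-\log\det A+\log\det B\ge|A-B|^2/4.$$
Combining these inequalities proves (6).

*Step 2: noise suppresses high degrees.* We claim that for $s>0$ and $k\ge1$,
$$\mathcal W_2(\mu_{t+s},\nu_{t+s})\le\|v_{\le k}\|_2+\sqrt{2/(sk)}\,\|v_{>k}\|_2.\tag{7}$$
For $u\in[0,1]$, let $g_u=T'+uv$, which is $\sqrt2$-Lipschitz. Put $Y_u=g_u(Z)+\sqrt sW$. The laws of $Y_u$ solve the continuity equation with velocity $\mathbb E[v(Z)\mid Y_u]$. The Benamou–Brenier inequality (Villani, 2003) bounds the left side of (7) by
$$\int_0^1\|\mathbb E[v(Z)\mid Y_u]\|_2\,du.$$

The low-degree part contributes at most $\|v_{\le k}\|_2$. For the rest, put
$$f(Y_u)=\mathbb E[v_{>k}(Z)\mid Y_u],\qquad F(x)=\mathbb Ef(x+\sqrt sW).$$
Gaussian integration by parts and Bessel's inequality give $|\nabla F(x)|^2\le s^{-1}\mathbb E|f(x+\sqrt sW)|^2$. Using (1),
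$$\|f(Y_u)\|_2^2=\mathbb E\langle v_{>k},(F\circ g_u)_{>k}\rangle\le\|v_{>k}\|_2\,\sqrt{2/(sk)}\,\|f(Y_u)\|_2.$$
This proves (7).

We also use the following consequence of the joint convexity of relative entropy. For any laws $\pi,\pi'$,
$$\operatorname{KL}(\pi_s\|\pi'_s)\le\mathcal W_2^2(\pi,\pi')/(2s).\tag{8}$$

*Step 3: halving the entropy.* Call a subset of $\mathcal C$ a *$(t,\kappa)$-cell* if $\operatorname{KL}(\mu_t\|\nu_t)\le\kappa$ for all its members $\mu,\nu$. Let $0<s\le1$ and $k=\lceil6/s\rceil$. Within such a cell, (6) and (1) give
$$\|v\|_2\le2\sqrt\kappa,\qquad\|v_{>k}\|_2\le2\sqrt{\kappa/k}.$$
The maps $(T_{\mu,t})_{\le k}$ therefore lie in a ball of radius $2\sqrt\kappa$, in dimension at most $K=d(d+1)^k$. Split the cell into at most $(C/\sqrt s)^K$ pieces on which $\|v_{\le k}\|_2\le\sqrt{s\kappa}/2$. On each piece, (7) yields
$$\mathcal W_2(\mu_{t+s},\nu_{t+s})\le\frac{\sqrt{s\kappa}}2+\frac{2\sqrt{2\kappa}}{k\sqrt s}\le\sqrt{s\kappa}.$$
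By (8), each piece is a $(t+2s,\kappa/2)$-cell.

*Step 4: iteration.* Any two members of $\mathcal C$ satisfy $\mathcal W_2^2\le8d$. By (8), $\mathcal C$ itself is a $(\sigma^2/2,\,8d/\sigma^2)$-cell. Apply Step 3 a total of $J$ times, where
$$J=\Big\lceil\log_2\frac{8d}{\sigma^2\delta^2}\Big\rceil=O(\ell),\qquad s=\frac{\sigma^2}{4J}.$$
This partitions $\mathcal C$ into $(\sigma^2,\delta^2)$-cells. Since $k=O(\ell/\sigma^2)$, the logarithm of their number is at most
$$JK\log(C/\sqrt s)\le\exp(C\ell^2/\sigma^2).$$
By Pinsker's inequality, one representative from each cell gives a $\delta$-net. ∎

### B.2 Proofs for results in Section 4

#### Proof of Theorem 3

Let $A$ be a tensor of order $k$ on $\mathbb R^d$ with independent standard Gaussian entries. For unit vectors $u$, put $\xi(u)=\langle A,u^{\otimes k}\rangle$. This is an odd Gaussian field with covariance $\langle u,u'\rangle^k$. Write $\hat x=x/|x|$, with an arbitrary unit vector at $x=0$.

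Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac13]$ and equals $1$ on $[\frac23,\infty)$. Define
$$H(x)=a\,\chi(|x|/\sqrt d)\,\xi(\hat x),\qquad P^2=N(0,I_d/2),\qquad dP^1\propto e^H\,dP^2.$$

**Step 1: the normalizing constant.** Let $Z_A=\mathbb E_u\,e^{a\xi(u)-a^2/2}$, with $u$ uniform on the sphere. Then $\mathbb EZ_A=1$. For independent uniform $u,u'$,
$$\mathbb P(|\langle u,u'\rangle|>d^{-1/4})\le2e^{-\sqrt d/2}.\tag{9}$$
Consequently, for large $d$,
$$\operatorname{Var}Z_A=\mathbb Ee^{a^2\langle u,u'\rangle^k}-1\le2a^2d^{-k/4}+2e^{a^2-\sqrt d/2}\le4a^2d^{-k/4}.$$
It follows that $(n+1)\sqrt{\operatorname{Var}Z_A}\le4d^{-1/40}$. Hence $Z_A^{n+1}\to1$ in probability.

**Step 2: the problem is admissible and has no robust classifier.** Let $M$ be the supremum of $|\langle A,u_1\otimes\cdots\otimes u_k\rangle|$ over unit vectors. It is at most twice the maximum over a product of $1/(2k)$-nets, which has at most $(5k)^{kd}$ points. So $M\le Ck\sqrt d$ with probability $1-o(1)$.

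On $|x|\ge\sqrt d/3$, the derivatives of $\xi(\hat x)$ of order $j\le2$ have operator norm at most $CM(k/\sqrt d)^j$. Therefore
$$\|\nabla^2H\|_{\rm op}\le Cak^3/\sqrt d\le Cd^{-1/10}.$$
Let $\mathcal E$ be the event that $\|\nabla^2H\|_{\rm op}\le1$ everywhere and $Z_A\le2$. It has probability $1-o(1)$. On $\mathcal E$, the potential $|x|^2-H$ of $P^1$ has Hessian at least $I$.

Since $\xi$ is odd, $\mathbb E_{P^2}H=0$, and $b\mapsto\mathbb E_ue^{b\xi(u)}$ is nondecreasing for $b\ge0$. Talagrand's transport inequality for strongly log-concave laws (Villani, 2003) now gives, on $\mathcal E$,
$$\mathcal W_2^2(P^1,P^2)\le2\operatorname{KL}(P^2\|P^1)=2\log\mathbb E_{P^2}e^H\le a^2+2\log Z_A\le4a^2.$$
The mean of $P^1$ thus has norm at most $2a\le\sqrt d$, so both classes belong to $\mathcal C$. Markov's inequality and (2) give the stated lower bound on $\operatorname{err}^*_\varepsilon(P)$.

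**Step 3: a planted model.** Let $x_1,\dots,x_n$ be the training points from $P^1$, and let $x_0$ be a fresh test point from $P^1$. Put $u_i=\hat x_i$.

Let $R=\{|x|\ge\frac23\sqrt d\}$. The monotonicity noted in Step 2 gives, for every $A$,
$$P^1(R^c)\le P^2(R^c)/P^2(R)\le e^{-cd}.$$
At a cost of $o(1)$ in total variation, we may therefore condition all $n+1$ points to lie in $R$. Their radii are then independent of $A$ and of their directions. Given $A$, the $u_i$ are independent with density $e^{a\xi(u)-a^2/2}/Z_A$. Call this the *true model*.

In the *planted model*, the radii have the same law, the $u_i$ are independent and uniform, and
$$A=A_0+a\sum_{i=0}^nu_i^{\otimes k},$$
where $A_0$ is an independent standard Gaussian tensor. The Gaussian shift formula shows that the density of the planted model with respect to the true model is
$$Z_A^{n+1}\exp\Big(-a^2\sum_{i<j}\langle u_i,u_j\rangle^k\Big).\tag{10}$$

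In the true model, for $i\ne j$, averaging over $A$ and using (9) gives
$$\mathbb P\big(|\langle u_i,u_j\rangle|>d^{-1/4},\ Z_A\ge\tfrac12\big)\le8e^{a^2-\sqrt d/2}.$$
By a union bound, with probability $1-o(1)$ the exponent in (10) has absolute value at most
$$a^2(n+1)^2d^{-k/4}\le4d^{-1/20}.$$
Together with Step 1, this shows that (10) tends to $1$ in probability under the true model. The two models are therefore $o(1)$ apart in total variation.

**Step 4: a classifier that survives the attack.** Put $\theta=ae^{-2\eta^2k}$. Let $h$ predict class $1$ exactly when
$$S(y):=\xi(\hat y)-a\sum_{i=1}^n\langle u_i,\hat y\rangle^k>\theta/2.$$
This classifier depends only on $A$ and the training data. Its error on the attacked test distributions is thus an upper bound on $\operatorname{val}(\hat\Lambda;P)$.

Let $y_1$ be the attacked version of $x_0$, and let $y_2$ be the attacked version of a fresh point from $P^2$. In the planted model both are independent of $A_0$, and
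$$S(y_j)=\langle A_0,\hat y_j^{\otimes k}\rangle+a\langle u_0,\hat y_j\rangle^k.$$
The first term is standard normal, conditionally on everything except $A_0$.

For class $1$, we have $|y_1-x_0|\le\eta\sqrt d\le\frac32\eta|x_0|$. Since $\eta\le\frac12$,
$$\langle u_0,\hat y_1\rangle\ge\sqrt{1-9\eta^2/4}\ge e^{-2\eta^2}.$$
The second term is at least $\theta$, so $h$ errs with probability at most $\Phi(-\theta/2)$.

For class $2$, the point $y_2$ is independent of $u_0$. By (9), the second term has absolute value at most $ad^{-k/4}=o(1)$, with probability $1-o(1)$. So $h$ errs with probability at most $\Phi(-\theta/2)+o(1)$.

By Step 3, these bounds hold in the original experiment up to $o(1)$. The average of $\mathbb E[\operatorname{val}(\hat\Lambda;P)\mid A]$ over $A$ is therefore at most $\Phi(-\theta/2)+o(1)$. Since $\mathbb P(\mathcal E)=1-o(1)$, some $A\in\mathcal E$ satisfies the same bound. ∎
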